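# A SHORT PROOF OF THE SMOOTHNESS OF GENERALIZED MERIT FUNCTIONS FOR THE SECOND-ORDER CONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Huang and Lu introduced a two-parameter family of merit functions for the second-order cone complementarity problem and showed that it is continuously differentiable for $\theta\in(0,1)$ and $p\in(1,2)$. We give a short proof of this theorem, with $\theta=1$ included. Jensen's inequality reduces the only singular term to a scalar function, and no gradient formula is needed to establish smoothness. The gradient formulae are then recovered from the chain rule and a symmetry. In a separate section we show that, for $\theta\in(0,1]$, smoothness persists for $2\le p<4$, and that differentiability fails for $p\ge4$ on cones of dimension at least three.

**Key words:** *second-order cone, complementarity function, merit function, Jensen's inequality*

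**Mathematics Subject Classification:** *90C33, 26B05*

## 1 Introduction

Complementarity problems over second-order cones arise, among other places, as optimality conditions of second-order cone programs. Let $F:\mathbb R^n\to\mathbb R^n$ be smooth, which in this paper means continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for $x\in\mathbb R^n$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0, \tag{1.1}$$

where $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$ and $\mathcal K^{k}:=\{(z_1,z_2)\in\mathbb R\times\mathbb R^{k-1}:\|z_2\|\le z_1\}$.

A merit function for (1.1) is a nonnegative function whose zeros are exactly the solutions. Minimizing it by a gradient method calls for smoothness. Chen and Tseng [3] proved that the Fischer–Burmeister merit function is smooth, and Chen and Pan [2] did so for a one-parameter quadratic generalization. Hu, Huang and Lu [6] introduced the family

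$$\phi_{\theta p}(x,y):=\big(\theta(|x|^p+|y|^p)+(1-\theta)|x+y|^p\big)^{1/p}-x-y, \tag{1.2}$$

$$\psi_{\theta p}(x,y):=\tfrac12\|\phi_{\theta p}(x,y)\|^2,\qquad \Psi_{\theta p}(x):=\psi_{\theta p}(x,F(x)). \tag{1.3}$$

The powers are defined in Section 2, and act block by block on a product of cones. Throughout, $\theta\in(0,1]$ and $p>1$.

The main theorem of [6] states that $\psi_{\theta p}$, and hence $\Psi_{\theta p}$, is smooth for $\theta\in(0,1)$ and $p\in(1,2)$ [6, Theorems 4.5 and 4.6]. Its gradient is given in [6, Theorem 4.1]. The closest related result is due to Pan, Kum, Lim and Chen [10], who proved smoothness for $\theta=1$ and $p\in(1,4)$. That $\Psi_{\theta p}$ is a merit function is shown in [6, Theorem 3.1]; this fact plays no role below.

The difficulty is that the $p$th root is singular on the boundary of the cone. The proof in [6] computes the gradient separately at the origin, at interior points and at boundary points. It then bounds products involving an inverse Jacobian, and checks that the interior formula converges to the boundary formula. The bounds are referred to arguments in a manuscript version of [10].

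We avoid these computations. Near a nonzero boundary point, $4\psi_{\theta p}$ is a smooth function plus $(a^{1/p}-b)^2$, where $a\ge0$ and $b$ are smooth scalar functions. Jensen's inequality gives $|b|\le\kappa a^{1/p}$ for a constant $\kappa$, and this makes the square smooth when $p<2$. The origin is handled by homogeneity.

**Remark 1.1.** The division into three cases, and the use of the spectral decomposition near a boundary point, come from [3, 6]. In particular, the $O(\|\cdot\|^{2/p})$ estimate in Lemma 3.2 appears in the proof of [6, Theorem 4.1], and the last assertion of Lemma 3.1 is essentially [6, Lemma 3.2]. The form of Jensen's inequality used here is known for operators as the Hölder–McCarthy inequality [8]. Locating a gradient by symmetry is a standard device [7, 9]. Our contribution is to combine (3.1) with (4.1), which gives continuity of the gradient without computing it. No result of [2, 3, 6, 10] is used in the proofs.

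Section 2 fixes notation, and Section 3 contains two lemmas. The theorem of [6] and its gradient formulae are proved in Section 4. Section 5, which is not needed for that proof, treats $p\ge2$. Section 6 concludes.

## 2 Preliminaries

We work with a single cone $\mathcal K=\mathcal K^n$, except in Theorem 4.3. For $n\ge2$, every $z=(z_1,z_2)\in\mathbb R\times\mathbb R^{n-1}$ has the spectral decomposition

$$z=\lambda_1(z)u^{(1)}(z)+\lambda_2(z)u^{(2)}(z),\qquad \lambda_i(z):=z_1+(-1)^i\|z_2\|,\quad u^{(i)}(z):=\tfrac12\big(1,(-1)^i\hat z_2\big).$$

Here $\hat z_2:=z_2/\|z_2\|$ if $z_2\ne0$, and $\hat z_2$ is any unit vector otherwise. The vectors $u^{(1)}(z)$ and $u^{(2)}(z)$ are orthogonal, have squared norm $\frac12$, lie in $\mathcal K$, and sum to $(1,0)$. In particular, $\lambda_i(z)=2\langle u^{(i)}(z),z\rangle$. We have $z\in\mathcal K$ if and only if $\lambda_1(z)\ge0$, and $z\in\operatorname{int}\mathcal K$ if and only if $\lambda_1(z)>0$. Any two elements of $\mathcal K$ have a nonnegative inner product.

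A scalar function $g$ induces the Löwner operator

$$\bar g(z):=g(\lambda_1(z))u^{(1)}(z)+g(\lambda_2(z))u^{(2)}(z).$$

For $n=1$, we have $\mathcal K=[0,\infty)$ and put $\bar g:=g$. This defines $|z|^p\in\mathcal K$ for all $z$, and $z^{1/p}$ for $z\in\mathcal K$.

The only result we quote is the following standard one; see [4, Proposition 5.2] and [1, Proposition 5].

**Proposition 2.1.** *If $g$ is smooth on an open interval $J$, then $\bar g$ is smooth on the open set of vectors whose spectral values lie in $J$. Its Jacobian is $g'(z_1)I$ if $z_2=0$, and otherwise*

$$\nabla\bar g(z)=AI+\begin{bmatrix}B-A& C\hat z_2^T\\ C\hat z_2&(B-A)\hat z_2\hat z_2^T\end{bmatrix}, \tag{2.1}$$

*where, with $\lambda_i=\lambda_i(z)$,*

$$A=\int_0^1g'\big((1-\tau)\lambda_1+\tau\lambda_2\big)\,d\tau,\qquad B=\frac{g'(\lambda_2)+g'(\lambda_1)}2,\qquad C=\frac{g'(\lambda_2)-g'(\lambda_1)}2 .$$

The case of a general $J$ follows from that of $J=\mathbb R$ by modifying $g$ outside a compact subinterval.

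From now on, $g(\alpha):=|\alpha|^p$, and

$$s=(s_1,s_2):=\theta(|x|^p+|y|^p)+(1-\theta)|x+y|^p\in\mathcal K,\qquad t:=s^{1/p}.$$

By Proposition 2.1, $s$ is a smooth function of $(x,y)$, and the $p$th root is smooth on $\operatorname{int}\mathcal K$. The first coordinate of $|z|^p$ is positive for $z\ne0$, so $s_1>0$ whenever $(x,y)\neq(0,0)$.

## 3 Two Lemmas

The first lemma says that $x$ and $y$ are small in the direction in which $s$ degenerates.

**Lemma 3.1.** *Let $n\ge2$, $\theta\in(0,1]$ and $p>1$. Then*

$$\big|2\langle u^{(1)}(s),z\rangle\big|\le\big(\lambda_1(s)/\theta\big)^{1/p}\qquad\text{for } z\in\{x,y\}. \tag{3.1}$$

*If $\lambda_1(s)=0$, then $x$ and $y$ are multiples of $u^{(2)}(s)$.*

*Proof.* Put $c:=u^{(1)}(s)$. The weights $w_j:=2\langle c,u^{(j)}(z)\rangle$, $j=1,2$, are nonnegative and sum to $1$. Jensen's inequality and $s-\theta|z|^p\in\mathcal K$ give

$$|2\langle c,z\rangle|^p=\Big|\sum_jw_j\lambda_j(z)\Big|^p\le\sum_jw_j|\lambda_j(z)|^p=2\langle c,|z|^p\rangle\le\frac{2\langle c,s\rangle}{\theta}=\frac{\lambda_1(s)}\theta .$$

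If $\lambda_1(s)=0$, then for each $j$ either $\lambda_j(z)=0$ or $w_j=0$. Since $w_j=\frac12(1-(-1)^j\hat s_2^T\hat z_2)$, the latter means $u^{(j)}(z)=u^{(2)}(s)$. So both terms in the spectral decomposition of $z$ are multiples of $u^{(2)}(s)$. □

The second lemma concerns scalar functions only.

**Lemma 3.2.** *Let $p\in(1,2)$. Let $a\ge0$ and $b$ be smooth real functions on an open set $U\subseteq\mathbb R^N$, with $|b|\le\kappa a^{1/p}$ for a constant $\kappa$. Then $h:=(a^{1/p}-b)^2$ is smooth on $U$.*

*Proof.* We have $|a^{1/p}-b|\le(1+\kappa)a^{1/p}$. Hence on the open set $\{a>0\}$, where $h$ is smooth,

$$\|\nabla h\|=2\,|a^{1/p}-b|\,\Big\|\tfrac1pa^{1/p-1}\nabla a-\nabla b\Big\|\le2(1+\kappa)\big(a^{2/p-1}\|\nabla a\|+a^{1/p}\|\nabla b\|\big). \tag{3.2}$$

If $a(\zeta_0)=0$, then

$$0\le h(\zeta)\le(1+\kappa)^2a(\zeta)^{2/p}=O(\|\zeta-\zeta_0\|^{2/p})=o(\|\zeta-\zeta_0\|).$$

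So $h$ is differentiable at every zero of $a$, with gradient $0$. Since $2/p>1$, the right-hand side of (3.2) tends to $0$ at such a point. Thus $\nabla h$ is continuous there too. □

## 4 Smoothness of the Merit Function $\Psi_{\theta p}$

**Theorem 4.1.** *For $\theta\in(0,1]$ and $p\in(1,2)$, the function $\psi_{\theta p}$ is smooth on $\mathbb R^n\times\mathbb R^n$.*

*Proof.* We consider three kinds of points.

**Part I** On the open set where $s\in\operatorname{int}\mathcal K$, the function $\psi_{\theta p}$ is a composition of smooth maps.

**Part II** Suppose that $(x,y)\ne(0,0)$ and $s\notin\operatorname{int}\mathcal K$. Then $n\geq2$ and $\|s_2\|=s_1>0$, so the point lies in the open set $U$ where $s_2\ne0$. On $U$ we have $\lambda_2(s)>0$, and the following functions of $(x,y)$ are smooth:

$$a:=\lambda_1(s),\qquad c_i:=u^{(i)}(s),\qquad b:=2\langle c_1,x+y\rangle,\qquad v:=x+y-\lambda_2(s)^{1/p}c_2 .$$

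Since $\phi_{\theta p}=a^{1/p}c_1-v$, $\|c_1\|^2=\frac12$ and $2\langle c_1,v\rangle=b$, we get

$$4\psi_{\theta p}=(a^{1/p}-b)^2-b^2+2\|v\|^2 . \tag{4.1}$$

Lemma 3.1 gives $|b|\le2\theta^{-1/p}a^{1/p}$. By Lemma 3.2, $\psi_{\theta p}$ is smooth on $U$.

**Part III** It remains to consider the origin. The function $\psi_{\theta p}$ is positively homogeneous of degree two, and by Parts I and II it is smooth away from the origin. Both it and its gradient are bounded on the unit sphere, so $\psi_{\theta p}(\zeta)=O(\|\zeta\|^2)$ and $\nabla\psi_{\theta p}(\zeta)=O(\|\zeta\|)$ for $\zeta\ne0$. The first bound gives $\nabla\psi_{\theta p}(0)=0$, and the second gives continuity of the gradient at $0$. □

With smoothness established, we can identify the gradient. Let

$$f(\alpha,\beta):=\big(\theta(|\alpha|^p+|\beta|^p)+(1-\theta)|\alpha+\beta|^p\big)^{1/p}-\alpha-\beta$$

be the scalar version of $\phi_{\theta p}$. It is positively homogeneous of degree one. Away from $(0,0)$ it is smooth, with

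$$\partial_1f(\alpha,\beta)=\partial_2f(\beta,\alpha)=\frac{\theta\operatorname{sgn}(\alpha)|\alpha|^{p-1}+(1-\theta)\operatorname{sgn}(\alpha+\beta)|\alpha+\beta|^{p-1}}{\big(\theta(|\alpha|^p+|\beta|^p)+(1-\theta)|\alpha+\beta|^p\big)^{1-1/p}}-1 .$$

**Theorem 4.2.** *Let $\theta\in(0,1]$ and $p\in(1,2)$.*

(i) *At $(x,y)=(0,0)$, the gradient of $\psi_{\theta p}$ vanishes.*

(ii) *If $s\in\operatorname{int}\mathcal K$, then*

$$\nabla_x\psi_{\theta p}(x,y)=\Big(\big(\theta\nabla\bar g(x)+(1-\theta)\nabla\bar g(x+y)\big)\nabla\bar g(t)^{-1}-I\Big)\phi_{\theta p}(x,y).$$

(iii) *If $(x,y)\ne(0,0)$ and $s\notin\operatorname{int}\mathcal K$, then*

$$\nabla_x\psi_{\theta p}(x,y)=\partial_1f(x_1,y_1)\,\phi_{\theta p}(x,y).$$

*In each case, $\nabla_y\psi_{\theta p}(x,y)=\nabla_x\psi_{\theta p}(y,x)$.*

*Proof.* The last assertion holds because $\psi_{\theta p}$ is symmetric in $x$ and $y$. Item (i) was shown in Part III above. For (ii), differentiating $\bar g(z^{1/p})=z$ shows that the Jacobian of the root at $s$ is $\nabla\bar g(t)^{-1}$. The formula follows from the chain rule, the matrices (2.1) being symmetric.

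For (iii), fix $c_i:=u^{(i)}(s)$ at the given point. By Lemma 3.1, $x=2x_1c_2$ and $y=2y_1c_2$. The reflection $R:=\operatorname{diag}(1,\,2\hat s_2\hat s_2^T-I)$ preserves spectral decompositions, so $\psi_{\theta p}(R\,\cdot,R\,\cdot)=\psi_{\theta p}$. As $R$ fixes $x$ and $y$, it also fixes $\nabla_x\psi_{\theta p}(x,y)$. This gradient therefore lies in the fixed space of $R$, which is $\operatorname{span}\{c_1,c_2\}$.

In this plane, Löwner operators act on each coefficient separately. Hence

$$\phi_{\theta p}(x+\tau_1c_1+\tau_2c_2,\;y)=f(\tau_1,0)\,c_1+f(2x_1+\tau_2,2y_1)\,c_2,$$

$$\psi_{\theta p}(x+\tau_1c_1+\tau_2c_2,\;y)=\tfrac14f(\tau_1,0)^2+\tfrac14f(2x_1+\tau_2,2y_1)^2 .$$

The first term on the right of the last equation is $O(\tau_1^2)$. Differentiating at $\tau_1=\tau_2=0$ and using $\|c_2\|^2=\frac12$, we obtain

$$\nabla_x\psi_{\theta p}(x,y)=\partial_1f(2x_1,2y_1)\,f(2x_1,2y_1)\,c_2=\partial_1f(x_1,y_1)\,\phi_{\theta p}(x,y).\qquad\square$$

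These are the formulae of [6, Theorem 4.1]. The main theorem of [6] now follows.

**Theorem 4.3.** *Let $\mathcal K$ be any finite product of second-order cones, and let $F$ be smooth on $\mathbb R^n$. Then $\Psi_{\theta p}$ is smooth on $\mathbb R^n$ for all $\theta\in(0,1]$ and $p\in(1,2)$.*

*Proof.* Writing $x^i$ and $F^i$ for the blocks of $x$ and $F$, we have $\Psi_{\theta p}(x)=\sum_{i=1}^m\psi_{\theta p}(x^i,F^i(x))$. Each summand is smooth by Theorem 4.1 and the chain rule. □

## 5 Larger Exponents

The case $p>2$ was left unresolved in [6, Remark 4.2]. The identity (4.1) holds for all $p>1$, and the assumption $p<2$ entered our proofs only through Lemma 3.2. This leads to the exact range of exponents when $n\ge3$. For $\theta=1$, the smoothness in item (i) below is due to [10], and for $p=2$ it is due to [2, 3]. We know of no earlier statement of item (ii).

**Theorem 5.1.** *Let $\theta\in(0,1]$.*

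(i) *Theorems 4.1–4.3 also hold for $p\in[2,4)$.*

(ii) *If $n\ge3$ and $p\ge4$, then $\psi_{\theta p}$ is not differentiable at $x=y=\frac12(1,1,0,\dots,0)$.*

*Proof.* **Part I** To prove (i), it suffices to show that $h=(a^{1/p}-b)^2$ in (4.1) is smooth on $U$.

We first check that $\nabla\bar g$ is locally Lipschitz. Since $p\ge2$, $g'$ is locally Lipschitz, and so are $A$, $B$ and $C$ as functions of $z$. Both $B-A$ and $C$ vanish where $z_2=0$, so they are $O(\|z_2\|)$ on bounded sets. Moreover, $\|\hat z_2-\hat z_2'\|\le2\|z_2-z_2'\|/\|z_2\|$ for $z_2,z_2'\neq0$. Thus $C\hat z_2$ and $(B-A)\hat z_2\hat z_2^T$, extended by zero where $z_2=0$, are locally Lipschitz. By (2.1), so is $\nabla\bar g$. Consequently $a=s_1-\|s_2\|$ has a locally Lipschitz gradient on $U$.

Let $\zeta_0\in U$ be a zero of $a$, and let $L>0$ be a Lipschitz constant for $\nabla a$ on a ball around $\zeta_0$. Since $a\geq0$, we have $\nabla a(\zeta_0)=0$. For $\zeta$ near $\zeta_0$, it follows that

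$$a(\zeta)\le\frac L2\|\zeta-\zeta_0\|^2,\qquad 0\le a\Big(\zeta-\frac{\nabla a(\zeta)}{L}\Big)\le a(\zeta)-\frac{\|\nabla a(\zeta)\|^2}{2L}.$$

The second estimate is Glaeser's inequality $\|\nabla a\|^2\le2La$ [5].

The first estimate gives $h(\zeta)=O(\|\zeta-\zeta_0\|^{4/p})=o(\|\zeta-\zeta_0\|)$, so $\nabla h$ exists and vanishes at every zero of $a$. On $\{a>0\}$, the bound (3.2) holds for any $p>1$. By the second estimate, its right-hand side is $O(a^{2/p-1/2}+a^{1/p})$ near $\zeta_0$. This tends to $0$ because $p<4$. Hence $h$ is smooth on $U$.

**Part II** To prove (ii), take

$$x(\tau):=\tfrac12(1,\cos\tau,\sin\tau,0,\dots,0),\qquad y(\tau):=x(-\tau).$$

Both vectors have spectral values $0$ and $1$, so $|x|^p+|y|^p=x+y$ along this curve. The spectral values of $x+y$ are $1\mp\cos\tau$. With $k(\mu):=(\theta\mu+(1-\theta)\mu^p)^{1/p}-\mu$, we therefore have

$$4\psi_{\theta p}(x(\tau),y(\tau))=k(1-\cos\tau)^2+k(1+\cos\tau)^2 .$$

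The second term is $k(2)^2+O(\tau^2)$. Since $k(\mu)\sim(\theta\mu)^{1/p}$ as $\mu\downarrow0$, the first term is $(\theta/2)^{2/p}|\tau|^{4/p}(1+o(1))$. For $p\ge4$, their sum is not differentiable at $\tau=0$, although the curve is smooth. □

## 6 Conclusions

For $\theta\in(0,1]$ and $p\in(1,2)$, the smoothness of $\psi_{\theta p}$ follows from Jensen's inequality, one scalar estimate and homogeneity. Neither a bound on an inverse Jacobian nor a comparison of gradient formulae is required. With Glaeser's inequality added, the same argument covers $p\in[2,4)$. Thus, for $\theta\in(0,1]$, $p>1$ and $n\ge3$, the function $\psi_{\theta p}$ associated with $\mathcal K^n$ is smooth if and only if $p<4$. The proof uses the fact that there are only two spectral values, and symmetric cones of higher rank are not treated here.
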